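# Decoding Output Embeddings at the Regression Rate: Radial Kernels on Convex Output Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Output kernel regression estimates a conditional mean embedding and turns it into a prediction by solving a pre-image problem. Its risk bounds assume that this nonconvex problem is solved exactly. We remove the assumption when the output space is a closed convex subset of $\mathbb R^d$ and the output kernel is any scale mixture of Gaussians. The estimate may have coefficients of both signs, as ridge regression and learned output embeddings do. For an expansion with $N$ terms and coefficient norm at most $A$, our randomized decoder satisfies the comparison inequality of exact decoding, up to an additive $\epsilon$, using $\mathrm{poly}(N,d)\,(A/\epsilon)^{O(\log\log(A/\epsilon))}$ real operations. It maximizes a rectified score, obtained by taking absolute values in a square-root representation of the kernel. For rational quadratic kernels of fixed order, the cost becomes polynomial with a slightly larger constant in the inequality. Well-specified kernel ridge regression then reaches excess risk $O(n^{-1/4})$ in time polynomial in $n$ and $d$, decoding included. For the Gaussian kernel, under the randomized Exponential Time Hypothesis, the $\log\log$ factor is necessary and the best worst-case excess risk in polynomial time is $n^{-\Theta(1/\log\log n)}$.

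## 1 INTRODUCTION

Many learning tasks ask for a high-dimensional object, such as the missing half of an image, and score the answer through a kernel. Output Kernel Regression (OKR) treats them in two steps (Weston et al., 2003; Cortes et al., 2005; Brouard et al., 2016). It regresses the embedded output on the input, and then *decodes* by searching for the object whose embedding is nearest to the regression estimate. A comparison inequality transfers the regression error to the final prediction (Ciliberto et al., 2016, 2020).

Decoding is the expensive step. With Output Embedding Learning (OEL), Brogat-Motte et al. (2020) learn a $p$-dimensional embedding and lower the cost of a prediction from $O(n|\mathcal Y|)$ to $O(p|\mathcal Y|)$. Later work refines the statistical analysis (Brogat-Motte et al., 2022) or sketches the embedding (El Ahmad et al., 2024). The search over $\mathcal Y$ remains. In the image experiment of Brogat-Motte et al. (2020) it is restricted to the training outputs, so the predictor that is run differs from the one that is analyzed. We ask whether the regression rate can be attained by a predictor that can be computed when $d$ is large.

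The closest algorithms find the mode of a kernel density estimate. For $N$ points, Lee et al. (2019) and Luo et al. (2023) reach relative error $\epsilon$ in time $2^{\tilde O(\epsilon^{-2}\log^3N)}+\tilde O(Nd/\epsilon^2)$, for the Gaussian and several other kernels. This is exponential at the accuracy $\epsilon=n^{-1/4}$ that learning requires. These methods also need *nonnegative* weights, which ridge regression and OEL do not provide.

Signs are a real obstacle. The Gaussian RKHS contains $q(y)e^{-\|y\|^2/2}$ for every cubic form $q$, and maximizing a cubic form on the sphere is NP-hard (Nesterov, 2003). For the analogous problem over product states of qubits, Bakshi et al. (2025) give an algorithm exponential in $\mathrm{poly}(1/\epsilon)$ and prove NP-hardness at inverse-polynomial accuracy.

We avoid maximizing the signed estimate. Our contributions, for convex output spaces and scale mixtures of Gaussians, are the following.

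- We introduce *rectified decoding*, which restores positivity without increasing the error bound of the estimate.
- We maximize the rectified score in time $\mathrm{poly}(N,d)(A/\epsilon)^{O(\log\log(A/\epsilon))}$, with constants that do not depend on the kernel (Theorem 3.2).
- We obtain polynomial time for rational quadratic kernels of fixed order, and for the Gaussian kernel when the best achievable similarity is bounded below (Theorem 3.3).
- Under the randomized Exponential Time Hypothesis (ETH), we determine the best polynomial-time learning rate for the Gaussian kernel, up to a constant in the exponent (Theorem 3.4 and Corollary 3.5).

Several ingredients are classical. Our search is a stochastic form of mean shift (Fukunaga and Hostetler, 1975), denoised by Tweedie's formula (Efron, 2011) and analyzed with the logarithmic-regret argument of Hazan et al. (2007). Reduction to low-dimensional polynomial optimization appears in Lee et al. (2019) and Bakshi et al. (2025). The lower bound groups Boolean variables in the manner of Lokshtanov et al. (2011).

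## 2 RECTIFIED DECODING

**Notations:** $\mathcal Y\subseteq\mathbb R^d$ is closed and convex. The output kernel $k$ has feature map $\psi$. A distribution $P$ on $\mathcal Y$ has mean embedding $\mu_P$, with $\mu_P(y)=\mathbb E_Pk(y,Y)$. The letters $C,c$ denote absolute constants. Time counts operations on real numbers. Exponentials, roots, uniform and Gaussian draws, symmetric eigendecompositions, the quantiles in Assumption 1 and projection onto $\mathcal Y$ are available as primitives.

### 2.1 Introducing rectification

**Assumption 1.** *There is a probability measure $\omega$ on $(0,\infty)$, with quantile function $s(\cdot)$, such that*
$$k(y,y')=\int e^{-s\|y-y'\|^2/2}\,\omega(ds).$$

Up to scaling and an additive constant, these are all the nonconstant continuous radial kernels that are positive definite in every dimension (Schoenberg, 1938). They include the Gaussian, Laplace and Matérn kernels. They also include the rational quadratic kernel $(1+\|y-y'\|^2/2)^{-a}$ of order $a>0$, for which $\omega$ is the Gamma law of shape $a$. Bandwidths are absorbed by rescaling.

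The risk is $\mathcal R(f)=\mathbb E\|\psi(f(X))-\psi(Y)\|^2$, with infimum $\mathcal R^*$. If $P_x$ is the law of $Y$ given $X=x$, then
$$\mathcal R(f)-\mathcal R^*=2\,\mathbb E_X\,\mathrm{reg}_{P_X}(f(X)),\qquad \mathrm{reg}_P(y)=\sup\mu_P-\mu_P(y).\tag{1}$$
Projection onto $\mathcal Y$ moves a point closer to every output and so cannot increase its regret. We therefore search in all of $\mathbb R^d$ and project at the end.

At a test input, the regression step returns
$$h=\sum_{l=1}^N\alpha_l\psi(y_l),\qquad \alpha_l\in\mathbb R,\qquad A=\max\Big(1,\sum_l|\alpha_l|\Big).$$
The exact decoder maximizes $h$ and has regret at most $2\|h-\mu_P\|$. The decoder does not know $P$.

Let $\phi_{s,y}(z)=(2s/\pi)^{d/4}e^{-s\|z-y\|^2}$. These are positive unit vectors of $L^2(\mathbb R^d)$ with $\langle\phi_{s,y},\phi_{s,y'}\rangle=e^{-s\|y-y'\|^2/2}$. Define
$$g_s=\sum_l\alpha_l\phi_{s,y_l},\qquad F_s(y)=\int|g_s(z)|\,\phi_{s,y}(z)\,dz.$$
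Without the absolute value, $\int F_s\,\omega(ds)$ would equal $h$. In this representation the target $g_s^P=\mathbb E_P\phi_{s,Y}$ is a nonnegative function. Taking the absolute value can therefore only move $g_s$ closer to it.

### 2.2 Solving the rectified problem

Fix $J\ge1$, draw $U$ uniformly in $(0,1)$, and set $s_i=s((i-U)/J)$ for $1\le i\le J$, with $s_0=0$. An index $i$ stands for the scale $s_i$. For a cutoff $0\le j\le J$, let
$$H_j=\frac1J\sum_{i\le j}F_i .$$
Given $j$, let $Q_y$ be the following law of $(i,z,z',z^{(1)},\dots,z^{(d)})$.

1. Draw $(i,z)$, with $i\le j$, with density proportional to $|g_i(z)|\phi_{i,y}(z)$.
2. Draw $z'\sim\mathcal N\big((z+y)/2,\,I/(8s_i)\big)$.
3. Draw $z^{(1)},\dots,z^{(d)}$ independently, with density proportional to $|g_i(\cdot)|\,e^{-2s_i\|\cdot-z'\|^2}$.

The *denoised sample* is $\hat z=\frac3d\sum_{m}z^{(m)}-2z'$.

> **Algorithm 1: Rectified decoding**
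>
> **Input:** $(\alpha_l,y_l)_{l\le N}$, accuracy $\epsilon$, parameters $J,\Lambda,M$.
>
> **Search:** For each cutoff $j\ge1$, each start $\xi_0\in\{y_1,\dots,y_N\}$ and each $\hat\kappa\in\{s_j,s_j/2,s_j/4,\dots\}$ with $\hat\kappa\ge s_j\epsilon/(2JA)$, make repeated runs of $T=\lceil Ms_j/\hat\kappa\rceil$ steps. Step $t$ draws from $Q_{\xi_t}$ and sets
> $$\xi_{t+1}=\xi_t+\eta_t\,s_i(\hat z-\xi_t),\qquad \eta_t=(2s_j+\hat\kappa t/2)^{-1}.$$
> Keep all iterates. Lemma 5.4 specifies the number of runs and their time limit.
>
> **Refinement** (only for Theorem 3.2)**:** Around each iterate, learn a subspace of dimension $O(\log(A/\epsilon))$ and optimize over it as in Lemma 5.5. Keep the results.
>
> **Return** the projection onto $\mathcal Y$ of the kept point with the largest estimate of $H_J$.

**Decoding computational complexity.** Suppose the samples were drawn at a maximizer $y^*$. The iterates would then approach $y^*$ with squared error of order $1/t$. Drawing at $\xi_t$ instead changes the law of a sample by a relative entropy proportional to that same squared error. These costs form a harmonic sum, so a run imitates the ideal one with probability $e^{-O(\log(A/\epsilon)+\Lambda\log M)}$. Here $\Lambda$ measures the variance of $\hat z$, and denoising makes it independent of $d$.

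## 3 THEORETICAL ANALYSIS

Assumption 1 holds throughout, $0<\epsilon\le1/10$, and $L=\log(A/\epsilon)>2$. Let $\delta_s=\|g_s-g_s^P\|_{L^2}$ and $\bar\delta=\frac1J\sum_i\delta_i$.

**Lemma 3.1 (Rectification).** *For every $P$,*
$$\sup_y|H_J(y)-\mu_P(y)|\le\bar\delta+1/J,\qquad \mathbb E\bar\delta\le\|h-\mu_P\|.$$
*The term $1/J$ is absent for the Gaussian kernel.*

**Theorem 3.2 (Decoding for every radial kernel).** *There is a randomized decoder running in time*
$$\mathrm{poly}(N,d)\,(A/\epsilon)^{C\log\log(A/\epsilon)}$$
*whose output satisfies, for every distribution $P$ on $\mathcal Y$,*
$$\mathbb E\,\mathrm{reg}_P(\hat y)\le2\|h-\mu_P\|+\epsilon .$$

**Theorem 3.3 (Polynomial time).** *In each case below, a randomized decoder satisfies $\mathbb E\,\mathrm{reg}_P(\hat y)\le3\|h-\mu_P\|+\epsilon$.*

*(a) The kernel is rational quadratic of order $a$, and $P$ is arbitrary. The time is $C_a\,\mathrm{poly}(N,d)(A/\epsilon)^{C(1+a)}$, where $C_a$ depends only on $a$.*

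*(b) The kernel is Gaussian, and $\sup\mu_P\ge\tau$ for a known $\tau\in(0,1]$. The time is $\mathrm{poly}(N,d)(A/\epsilon)^{C\log(3/\tau)}$.*

The randomized ETH (Impagliazzo and Paturi, 2001) states that, for some $c_0>0$, no randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{c_0v})$. The next result holds in the bit model and in the real-number model, whichever the hypothesis is assumed for.

**Theorem 3.4 (Lower bound).** *Take the Gaussian kernel and $\mathcal Y=\mathbb R^d$, and assume the randomized ETH. There is $c>0$ for which no algorithm does the following for all small $\epsilon$ and all $d\le\log(1/\epsilon)$: given samples from an arbitrary $P$, return a point of expected regret at most $\epsilon$ in time $(1/\epsilon)^{c\log\log(1/\epsilon)}$.*

The empirical embedding of $\lceil\epsilon^{-2}\rceil$ samples has $A=1$ and expected error at most $\epsilon$. Hence the order of the exponent in Theorem 3.2 is optimal under this hypothesis.

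By (1), Theorem 3.2 gives for *any* estimator $\hat h$ of $h^*(x)=\mu_{P_x}$, conditionally on the training data,
$$\mathbb E\,\mathcal R(\hat f)-\mathcal R^*\le4\,\mathbb E_X\|\hat h(X)-h^*(X)\|+2\epsilon.\tag{2}$$
Under Theorem 3.3 the factor $4$ becomes $6$. We now apply this to kernel ridge regression (KRR), under the usual condition.

**Assumption 2.** *The input kernel can be evaluated in unit time, its feature map satisfies $\|\varphi(x)\|\le1$, and $h^*=W\varphi$ with $\|W\|_{\rm HS}\le R$.*

**Corollary 3.5 (Learning rates, decoding included).** *Suppose Assumptions 1 and 2 hold.*

*(i) KRR with $\lambda=n^{-1/2}$ and rectified decoding has expected excess risk $O((1+R)n^{-1/4})$. Training and one prediction take time $\mathrm{poly}(d)\,n^{O(\log\log n)}$. The time is $\mathrm{poly}(n,d)$ for a rational quadratic kernel of fixed order. It is also $\mathrm{poly}(n,d)$ for the Gaussian kernel if $\sup\mu_{P_X}\ge\tau$ almost surely, for a known constant $\tau>0$.*

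*(ii) Expected excess risk $O((1+R)\,n^{-1/(4\log\log n)})$ is always attainable in time $\mathrm{poly}(n,d)$.*

*(iii) Take the Gaussian kernel and assume the randomized ETH. For every $K\ge1$ there is $c_K$ such that no learner that trains and predicts in time $(nd)^K$ has expected excess risk at most $n^{-c_K/\log\log n}$ for all large $n$ and all problems with $R=1$.*

**Remark 3.1 (Learned embeddings).** OEL projects the KRR estimate onto the top $p$ eigenvectors of
$$\hat V=\frac{c}{n}\sum_i\hat h(x_i)\otimes\hat h(x_i)+\frac{1-c}{m}\sum_j\psi(y_j)\otimes\psi(y_j),$$
where $c\in[0,1]$ and the second sum runs over $m$ unlabeled outputs. Let $\sigma_p>0$ be the $p$-th eigenvalue, and let $A_0\ge1$ bound the KRR coefficient norms. The projection equals $\hat Vw$ with $\|w\|\le A_0/\sigma_p$. It is therefore an expansion with $N=n+m$ and coefficient norm at most $A_0^3/\sigma_p$. If $A_0$ and $1/\sigma_p$ are polynomial in $n$, then (2) transfers any bound on the OEL regression error to the predictor. For polynomially small $\epsilon$, the cost is $\mathrm{poly}(m,d)\,n^{O(\log\log n)}$, and it is polynomial for a rational quadratic kernel of fixed order.

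**Remark 3.2 (The training outputs are not enough).** For the Gaussian kernel and orthonormal $y_1,\dots,y_N$, the estimate $h=\frac{\sqrt e}{N}\sum_l\psi(y_l)$ is within $\sqrt{(e-1)/N}$ of $\psi(0)$. Yet every $y_l$ has regret $1-e^{-1/2}$ when $Y=0$. Every convex combination of the $\psi(y_l)$ is also at least that far from $\psi(0)$. So neither searching the training outputs nor projecting onto their convex hull preserves the error of the estimate.

## 4 CONCLUSION

For radial kernels on convex output spaces, the guarantee of exact decoding is attainable in almost polynomial time, even from signed estimates. For rational quadratic kernels it is attainable in polynomial time, up to a constant factor. Under the randomized ETH, the choice of output kernel thus decides whether a polynomial learning rate is computationally achievable in the worst case. The results are theoretical: the constants are large, we count real operations rather than bit operations, and discrete output spaces are not covered.

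## 5 Supplementary Materials

Subsection 5.1 collects notation and standard facts. Subsection 5.2 proves the lemmas, and Subsection 5.3 proves the theorems and the corollary.

### 5.1 Notations and definitions

- Let $\gamma_{s,y}=\mathcal N(y,I/(4s))$. Its density is $\phi_{s,y}^2$. The product $\phi_{s,y}\phi_{s,y'}$ is $e^{-s\|y-y'\|^2/2}$ times the density of $\gamma_{s,(y+y')/2}$.
- Let $g_s^+=\sum_l|\alpha_l|\phi_{s,y_l}$, and define $F_s^+,H_j^+$ from it. Then $\|g_s\|_{L^2}\le A$ and $F_s(y)\le F_s^+(y)=\sum_l|\alpha_l|e^{-s\|y-y_l\|^2/2}\le A$.
- Let $\mu_s(y)=\langle g^P_s,\phi_{s,y}\rangle=\mathbb E_Pe^{-s\|y-Y\|^2/2}$.

We use the following facts.

**Entropy.** Apply $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\gamma)+\log\mathbb E_\gamma e^f$ to linear and to quadratic $f$. For every orthogonal projector $\Pi$ of rank $p$, this gives
$$\|\mathbb E_\nu z-m\|^2\le2\sigma^2\,\mathrm{KL}(\nu\|\mathcal N(m,\sigma^2I)),\tag{3}$$
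$$\mathbb E_\nu\,s\|\Pi(z-y)\|^2\le\mathrm{KL}(\nu\|\gamma_{s,y})+\tfrac p2\log2.\tag{4}$$

**Quadrature.** There is one node $(i-U)/J$ in each interval $((i-1)/J,i/J)$. So if $f$ has total variation $V$,
$$\Big|\frac1J\sum_if(s_i)-\int f\,d\omega\Big|\le V/J.\tag{5}$$

**Evaluation.** We have
$$F_s(y)=\sum_l|\alpha_l|e^{-s\|y-y_l\|^2/2}\;\mathbb E_{z\sim\gamma_{s,(y+y_l)/2}}\big[|g_s(z)|/g_s^+(z)\big],$$
and the ratio lies in $[0,1]$. The gradient and Hessian are obtained by inserting $2s(z-y)$ and $4s^2(z-y)(z-y)^\top-2sI$ in the expectation. For $s\le1$, the resulting estimators have second moments at most $A^2\mathrm{poly}(d)$. By median of means, $H_j(y)$ can be estimated within $\zeta$, with failure probability $\zeta'$, in time $\mathrm{poly}(N,d,J,A,1/\zeta,\log(1/\zeta'))$. The same holds for its first two derivatives when $s_j\le1$.

**Polynomial feasibility** (Renegar, 1992). Whether $m$ polynomial inequalities of degree at most $D$ in $p$ real variables have a solution can be decided with $(mD)^{O(p)}$ real operations.

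### 5.2 Lemmas

**Proof of Lemma 3.1.** Since $g_s^P\ge0$, we have $\big||g_s|-g_s^P\big|\le|g_s-g_s^P|$ pointwise. By Cauchy–Schwarz,
$$\sup_y|F_s(y)-\mu_s(y)|\le\delta_s.\tag{6}$$
The map $s\mapsto\mu_s(y)$ is monotone with values in $[0,1]$, so (5) gives the first claim. There is no quadrature error when $\omega$ is a point mass. Expanding the squares gives $\int\delta_s^2\,d\omega=\|h-\mu_P\|^2$. Finally, $\mathbb E\bar\delta=\int\delta_s\,d\omega$, and Jensen's inequality concludes. ∎

From now on we condition on the scales. The next lemma discards the fine scales that contribute little at the optimum. Its thresholds are used only in the analysis and may depend on $P$.

**Lemma 5.1 (Cutoff).** *Let $\theta_1,\dots,\theta_J\ge\epsilon$ have average $\bar\theta$. There is $j\in\{0,\dots,J\}$ with $\max H_j\ge\max H_J-\bar\theta$ such that, if $j\ge1$, every maximizer $y^*$ of $H_j$ satisfies*
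$$F_j(y^*)\ge\theta_j,\qquad\sum_{i\le j}s_iF_i(y^*)\ge\sum_{i\le j}s_i\theta_i.\tag{7}$$

*Proof.* The maxima exist because each $H_j$ is continuous, nonnegative and vanishes at infinity. Choose $j$ maximizing $J\max H_j-\sum_{i\le j}\theta_i$. Comparison with $J$ gives the first claim. Comparison with $l<j$ gives
$$\sum_{l<i\le j}F_i(y^*)\ge J(\max H_j-\max H_l)\ge\sum_{l<i\le j}\theta_i.$$
The case $l=j-1$ is the first part of (7). For the second, multiply by $s_{l+1}-s_l\ge0$ and sum over $0\le l<j$. ∎

In the rest of this subsection, fix such a $j\ge1$ and $y^*$. Sums run over $i\le j$. Write $H=H_j$, $H^*=H(y^*)$, $S=s_j$ and $F_i^*=F_i(y^*)$. Let $\nu_i$ have density $|g_i|\phi_{i,y^*}/F_i^*$, and set
$$K_i=\mathrm{KL}(\nu_i\|\gamma_{i,y^*}),\qquad\kappa=\frac{\sum s_iF_i^*}{\sum F_i^*}.$$
By (7), $H^*\ge\epsilon/J$ and $S\epsilon/(JA)\le\kappa\le S$. Call $\Lambda\ge1$ *admissible* if
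$$\sum s_iF_i^*K_i\le\Lambda\sum s_iF_i^*.$$

**Lemma 5.2 (Admissible values).**

*(i) $\Lambda=4L$ is always admissible.*

*(ii) For the rational quadratic kernel and $\theta_i=\epsilon+\delta_i+(s_i-s_{i-1})/s_i$, the value $\Lambda=6a+15$ is admissible.*

*(iii) For the Gaussian kernel with $J=1$, $\theta_1=\epsilon+\delta_1$ and $\sup\mu_P\ge\tau$, the value $\Lambda=2\log(3/\tau)$ is admissible.*

*Proof.* Put $u=|g_i|/\phi_{i,y^*}$ and $\gamma=\gamma_{i,y^*}$. Then $\int u\,d\gamma=F_i^*$ and $\int u^2d\gamma=\|g_i\|^2$. Jensen's inequality gives $K_i\le2\log(\|g_i\|/F_i^*)$.

[**Case (i)**] For $0<x\le A$ we have $x\log(A/x)\le(x+\epsilon)L$, because the left side increases on $(0,\epsilon]$. Hence $F_i^*K_i\le2L(F_i^*+\epsilon)$. By (7), $\epsilon\sum s_i\le\sum s_iF_i^*$.

[**Case (iii)**] Here $\delta_1\le F_1^*$ by (7). So $\tau\le2F_1^*$ by (6), and $\|g_1\|\le1+\delta_1\le1+F_1^*$. Thus $K_1\le2\log(1+2/\tau)$.

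[**Case (ii), one scale**] Drop the index $i$. Write $\mu=\mu_s(y^*)$, $r=\|Y-y^*\|^2/2$ and $b=\mu+\delta\ge F^*$. Let $u_0=g^P/\phi_{y^*}$ and $v=|g-g^P|/\phi_{y^*}$. Then $u\le2\max(u_0,v)$, and therefore
$$F^*K=\int u\log\frac ub\,d\gamma+F^*\log\frac b{F^*}\le2\int u_0\log_+\frac{2u_0}{\mu}\,d\gamma+2\int v\log_+\frac{2v}b\,d\gamma+b.$$
Since $\log_+x\le x/2$, the middle term is at most $2\delta^2/b\le2\delta$.

The law $u_0\gamma/\mu$ is a mixture of the Gaussians $\gamma_{s,(Y+y^*)/2}$ with weights $e^{-sr}dP/\mu$. Each has relative entropy $sr$ with respect to $\gamma$. By convexity, $\int u_0\log(u_0/\mu)\,d\gamma\le\mathbb E_P[sre^{-sr}]$. Using $x\log_+x\le x\log x+1/e$, we obtain
$$F^*K\le2\,\mathbb E_P[sre^{-sr}]+4\mu+3\delta.\tag{8}$$

[**Case (ii), summing the scales**] Fix $r\ge0$ and let $f(s)=s(sr-a-1)e^{-sr}\mathbf 1_{s\le S}$. Then
$$\Gamma(a)\int f\,d\omega\le\int_0^S\big((1+r)s^{a+1}-(a+1)s^a\big)e^{-s(1+r)}ds=-S^{a+1}e^{-S(1+r)}\le0.$$
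The functions $s^2re^{-sr}\mathbf 1_{s\le S}$ and $se^{-sr}\mathbf 1_{s\le S}$ are unimodal and bounded by $S$. So $f$ has variation at most $2(a+2)S$. The scales are distinct, and (5) gives
$$\sum s_i^2re^{-s_ir}\le(a+1)\sum s_ie^{-s_ir}+2(a+2)S.$$
Take expectations, and use (8) and $\mu_i(y^*)\le F_i^*+\delta_i$:
$$\sum s_iF_i^*K_i\le(2a+6)\sum s_iF_i^*+(4a+9)\Big(\sum s_i\delta_i+S\Big).$$
By (7) and telescoping, the last bracket is at most $\sum s_iF_i^*$. ∎

**Lemma 5.3 (One step).** *For every $y$,*
$$\mathrm{KL}(Q_{y^*}\|Q_y)=\log\frac{H(y)}{H^*}+2\kappa\|y-y^*\|^2.\tag{9}$$
*In particular, this divergence is at most $2\kappa\|y-y^*\|^2$, and $H(y)\ge H^*e^{-2\kappa\|y-y^*\|^2}$. If $\Lambda$ is admissible, then under $Q_{y^*}$,*
$$\mathbb E s_i=\kappa,\qquad\mathbb E[s_i(\hat z-y^*)]=0,\qquad\mathbb E[s_i^2\|\hat z-y^*\|^2]\le16\Lambda\kappa.\tag{10}$$

*Proof.* By the parallelogram identity, the density of $(i,z,z')$ under $Q_y$ is
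$$\frac{c_i}{H(y)}\,|g_i(z)|\,e^{-2s_i\|z-z'\|^2}\,e^{-2s_i\|z'-y\|^2},\tag{11}$$
where $c_i$ does not depend on $y$. So the $z^{(m)}$ are independent draws from the law of $z$ given $(i,z')$, and that law does not depend on $y$.

Now work under $Q_{y^*}$. The index $i$ has probability proportional to $F_i^*$, so $\mathbb Es_i=\kappa$. The equation $\nabla H(y^*)=0$ reads $\mathbb E[s_i(z-y^*)]=0$. Moreover,
$$\mathbb E[z'-y^*\mid i]=\tfrac12\mathbb E[z-y^*\mid i],\qquad\mathbb E[\hat z-y^*\mid i]=2\,\mathbb E[z-y^*\mid i].$$
The first identity and (11) give (9). The second gives the mean in (10).

[**Bound on the variance**] Condition on $i$ and put $m(z')=\mathbb E[z\mid z']$. Compare with the reference law in which $z\sim\gamma_{i,y^*}$ and $z'$ is drawn from $z$ in the same way. Under the reference, $z$ given $z'$ is Gaussian with mean $m_0(z')=(y^*+2z')/3$ and covariance $I/(6s_i)$.

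The two joint laws have relative entropy $K_i$. By the chain rule and (3),
$$\mathbb E\|m(z')-m_0(z')\|^2\le K_i/(3s_i).$$
Since $\mathbb E[\hat z\mid z']-y^*=3(m-m_0)$, inequality (4) with $\Pi=I$ yields
$$s_i\,\mathbb E\|\hat z-y^*\|^2\le3K_i+\frac9d\,s_i\,\mathbb E\|z-y^*\|^2\le12K_i+4 .$$
Multiply by $s_i$ and average over $i$. ∎

**Lemma 5.4 (Search).** *Let $\Lambda$ be admissible, $M\ge2$ and $B=8L+320\Lambda\log M$. The search can be run in time $\mathrm{poly}(N,d,J,M)\,e^{O(B)}$ so that, with probability at least $1-\epsilon$, some iterate satisfies $S\|\xi-y^*\|^2\le4B/M$.*

*Proof.* Since $F_j^+(y^*)\ge\epsilon$, one of the starts has $S\|\xi_0-y^*\|^2\le2L$. One of the guesses has $\kappa/2\le\hat\kappa\le\kappa$. Consider these choices. Let $\mathbb P$ be the law of a run. Let $\mathbb P^*$ be the law of the ideal run, which uses the same updates but draws every sample from $Q_{y^*}$.

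[**The ideal run**] Put $x_t=\mathbb E^*\|\xi_t-y^*\|^2$. By (10), $\mathbb Es_i^2\le S\kappa$ and $\eta_tS\le1/2$,
$$x_{t+1}\le(1-2\eta_t\kappa+2\eta_t^2S\kappa)x_t+32\eta_t^2\Lambda\kappa\le(1-\eta_t\kappa)x_t+32\eta_t^2\Lambda\kappa.$$
Divide by $\eta_t$ and sum by parts, using $\eta_t^{-1}-\eta_{t-1}^{-1}\le\kappa/2$:
$$\frac\kappa2\sum_{t<T}x_t\le2Sx_0+32\Lambda\kappa\sum_{t<T}\eta_t.$$
Also $\kappa\sum_{t<T}\eta_t\le\frac12+4\log(1+\frac{M+1}4)\le5\log M$. Hence $\kappa\sum_{t<T}x_t\le B$. By (9) and the chain rule,
$$\mathrm{KL}(\mathbb P^*\|\mathbb P)\le2B.$$

[**Sampling**] Steps 1 and 3 of $Q_y$ are carried out by rejection. Propose from the law with $g_i^+$ in place of $|g_i|$, which is an explicit Gaussian mixture. Accept with probability $|g_i|/g_i^+$.

In step 1 the mean number of trials is $H_j^+(y)/H(y)\le A/H(y)$. In step 3, let $w(i,z')$ be the mean number of trials per sample. It is the ratio of the integrals of $g_i^+$ and of $|g_i|$ against $e^{-2s_i\|\cdot-z'\|^2}$. By (11), its expectation under $Q_{y^*}$ is $H_j^+(y^*)/H^*\le JA/\epsilon$.

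[**Change of measure**] Let $G$ be the event that
$$\kappa\sum_{t<T}\|\xi_t-y^*\|^2\le4B\qquad\text{and}\qquad\sum_{t<T}w(i_t,z_t')\le4TJA/\epsilon.$$
Markov's inequality gives $\mathbb P^*(G)\ge1/2$. The data processing inequality gives $2B\ge\frac12\log(1/\mathbb P(G))-\log2$. Thus $\mathbb P(G)\ge e^{-4B}/4$.

On $G$, some iterate satisfies the claimed bound, because $\kappa T\ge MS$. Also $H(\xi_t)\ge H^*e^{-8B}$ for all $t<T$, by Lemma 5.3. In rejection sampling, the number of trials is independent of the accepted value. So, given a trajectory in $G$, the mean total number of trials is at most $T(JA/\epsilon)(e^{8B}+4d)$.

Abort a run when it exceeds twice this number. It then succeeds with probability at least $e^{-4B}/8$, and $\lceil8e^{4B}\log(1/\epsilon)\rceil$ runs suffice. The time bound follows from $T\le1+2MJA/\epsilon$ and $A/\epsilon\le e^B$. ∎

**Lemma 5.5 (Refinement on a learned subspace).** *There is $c_1>0$ with the following property. Given $j$ and a point $\xi$ with $S\|\xi-y^*\|^2\le c_1L^{-4}$, one can compute in time $\mathrm{poly}(N,d,J)\,L^{O(L)}$ a list that, with probability at least $1-\epsilon$, contains a point $y$ with $H(y)\ge H^*-C\epsilon$. The time bound holds for every $\xi$.*

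*Proof.* Rescale so that $S=1$. Put $\beta=\frac1J\sum s_iF_i^*$, which lies in $[\epsilon/J,A]$. We try all dyadic values and consider the guess $\hat\beta\in[\beta,2\beta]$.

[**Bound on the derivatives**] Each $F_i$ extends to an entire function on $\mathbb C^d$, with $|F_i(y+\mathrm iv)|\le F_i(y)e^{s_i\|v\|^2}$ for real $y,v$. For real $x$, write $F_i(y^*+x)=\int u\,\ell\,d\gamma$, where $u,\gamma$ are as in Lemma 5.2 and $\ell=\phi_{i,y^*+x}/\phi_{i,y^*}$.

A Gaussian integral gives $\|\ell\|_{L^{2L}(\gamma)}=e^{(L-1)s_i\|x\|^2}$. By interpolation between $L^1$ and $L^2$, the norm of $u$ in the dual exponent is at most $(F_i^*)^{1-1/L}A^{1/L}\le e(F_i^*+\epsilon)$. Hölder's inequality therefore gives
$$|F_i(y^*+w)|\le e^2(F_i^*+\epsilon)\qquad\text{for }w\in\mathbb C^d,\ \|w\|^2\le1/(Ls_i).\tag{12}$$
By Cauchy's estimates, on the complex ball of radius $1/(2\sqrt L)$ around $y^*$,
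$$\|\nabla^3F_i\|\le C(Ls_i)^{3/2}(F_i^*+\epsilon).$$
Sum over $i$, using $s_i\le1$ and (7). This gives $\|\nabla^3H\|\le CL^{3/2}\beta$. So on a complex ball of radius $r_1=cL^{-3/2}\le1/3$ around $y^*$,
$$\|\nabla^2H-\nabla^2H(y^*)\|\le\beta/40,\qquad|H|\le15A.\tag{13}$$

[**Bound on the number of flat directions**] We have
$$\nabla^2F_i(y^*)=F_i^*\,\mathbb E_{\nu_i}\big[4s_i^2(z-y^*)(z-y^*)^\top-2s_iI\big].$$
Since $y^*$ is a maximizer, $-2\beta I\preceq\nabla^2H(y^*)\preceq0$. For a projector $\Pi$ of rank $p'$, inequality (4) and Lemma 5.2(i) give
$$\mathrm{tr}\big(\Pi\,\nabla^2H(y^*)\big)\le\beta(16L-0.6\,p').$$
Hence at most $160L$ eigenvalues of $\nabla^2H(y^*)$ are at least $-\beta/2$.

Put $p=\min(d,\lfloor160L\rfloor)$, $r_2=r_1/200$ and $r_0=r_2/(10\sqrt p)$. For small enough $c_1$, we have $\|\xi-y^*\|\le r_0$. Estimate $\nabla^2H(\xi)$ within $\epsilon/(40J)$ in operator norm. Let $E$ be the span of the top $p$ eigenvectors of the estimate. By (13) and Weyl's inequality, the compression of $\nabla^2H(y^*)$ to $E^\perp$ has spectrum in $[-2\beta,-0.4\beta]$.

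[**Elimination of the other directions**] For $u$ and $v$ in the complexifications of $E$ and $E^\perp$, define
$$\mathcal T_u(v)=v+(2\hat\beta)^{-1}\Pi_{E^\perp}\nabla H(\xi+u+v).$$
Let $\|u\|\le r_2$ and $\|v\|\le80r_2$. Then $\xi+u+v$ lies in the ball of (13), so $\mathcal T_u$ is $0.95$-Lipschitz in $v$. On that ball $\|\nabla^2H\|\le3\beta$, and $\nabla H(y^*)=0$. This gives $\|\mathcal T_u(0)\|\le3r_2$.

Thus $\mathcal T_u$ maps $\{\|v\|\le80r_2\}$ into itself and has a unique fixed point $v(u)$ there. As a uniform limit of iterates, $v(u)$ is holomorphic, and it is real for real $u$. The function
$$\Phi(u)=H(\xi+u+v(u))$$
is holomorphic on $\{\|u\|<r_2\}$ and bounded by $15A$. At $u^*=\Pi_E(y^*-\xi)$, uniqueness gives $v(u^*)=\Pi_{E^\perp}(y^*-\xi)$. Hence $\Phi(u^*)=H^*$.

Suppose each application of $\mathcal T_u$ is computed with error at most $\zeta\le r_2$. The iterates from $0$ stay in the same ball, and after $t$ steps they are within $80r_2(0.95)^t+20\zeta$ of $v(u)$. Since $\|\nabla H\|\le A$ there, $v(u)$ and $\Phi(u)$ can be computed at real points to accuracy $L^{-O(L)}$ within the stated time.

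[**Optimization over the subspace**] Write $u=r_0t$ in an orthonormal basis of $E$. Then $u^*$ corresponds to a point of $[-1,1]^p$, and $\Phi$ is holomorphic on the polydisc $|t_m|<10$. Truncating its Taylor series at degree $D$ in each variable changes it on $[-1,1]^p$ by at most $15Ap(10/9)^p10^{-D}$.

Interpolation on the product grid of $D+1$ Chebyshev nodes per variable has sup-norm operator norm at most $(D+1)^p$. Take $D=\lceil CL^2\rceil$ and evaluate $\Phi$ on the grid within $\epsilon(D+1)^{-p}$. The interpolating polynomial is then within $2\epsilon$ of $\Phi$ on the cube. The grid has $L^{O(L)}$ points.

Using Renegar's algorithm, bisect to find the maximum of this polynomial within $\epsilon$. Then bisect the coordinates to find a box of side $\epsilon/(Ap)$ that contains a point attaining this value. Each test costs $(pD)^{O(p)}=L^{O(L)}$. By Cauchy's estimate, $\Phi$ varies by at most $C\epsilon$ on the box. Its centre $\hat u$ therefore has $\Phi(\hat u)\ge H^*-C\epsilon$. Output $\xi+\hat u+\hat v$, where $\hat v$ is within $\epsilon/A$ of $v(\hat u)$.

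A union bound controls all the Monte Carlo estimates. All iteration counts and sample sizes are fixed in advance, so the time bound holds for every input. ∎

### 5.3 Theorems

**Proof of Theorems 3.2 and 3.3.** Take the cutoff $j$ from Lemma 5.1. Suppose that, with probability at least $1-2\epsilon$, the kept points include one with $H_j\ge\max H_j-C\epsilon$. This is automatic if $j=0$.

In the last step, estimate $H_J$ at all kept points within $\epsilon$, with total failure probability at most $\epsilon$. We have $H_J\ge H_j$, and regret never exceeds $1$. Lemmas 3.1 and 5.1 then give
$$\mathbb E\,\mathrm{reg}_P(\hat y)\le2\|h-\mu_P\|+\mathbb E\bar\theta+2/J+C\epsilon,\tag{14}$$
without the term $2/J$ for the Gaussian kernel. It remains to choose the parameters, and then to divide $\epsilon$ by a constant.

[**Theorem 3.2**] Take $J=\lceil1/\epsilon\rceil$, $\theta_i=\epsilon$, $\Lambda=4L$ and $M=CL^6$. Then $B=O(L\log L)$, and $4B/M\le c_1L^{-4}$ for large $C$. Lemma 5.4 supplies the point required by Lemma 5.5, which we apply to every iterate. The total time is $\mathrm{poly}(N,d)e^{O(L\log L)}$.

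[**Theorem 3.3**] Take $M=C\Lambda^2(A/\epsilon)^2$, so that $4B/M\le\epsilon/A$. Lemmas 5.3 and 5.4 give an iterate with $H\ge H^*e^{-2\epsilon/A}\ge H^*-2\epsilon$. The time is $\mathrm{poly}(N,d,J)\,e^{O(\Lambda(L+\log\Lambda))}$.

For (b), use $J=1$, the threshold of Lemma 5.2(iii), and $\Lambda=\min(2\log(3/\tau),4L)$. Then $\mathbb E\bar\theta\le\|h-\mu_P\|+\epsilon$.

For (a), use the thresholds and the value of $\Lambda$ in Lemma 5.2(ii). Then
$$\bar\theta\le\epsilon+\bar\delta+\big(1+\log(s_J/s_1)\big)/J.$$
We have $\mathbb Es_J\le aJ$. Also $s(u)\ge(u/2)^{1/a}$, because $\omega([0,t])\le2t^a$. Therefore
$$\mathbb E\log(s_J/s_1)\le\log(aJ)+(1+\log2J)/a.$$
With $J=\lceil C_a\epsilon^{-2}\rceil$, we get $\mathbb E\bar\theta\le\|h-\mu_P\|+2\epsilon$. Substituting in (14) finishes both cases. ∎

**Proof of Theorem 3.4.** Take a 3-CNF formula with $v$ variables and $m\le(2v)^3$ clauses, where $v$ is large. Put $b=\lfloor\frac14\log_2v\rfloor$, $q=2^b$ and $d=\lceil v/b\rceil$. Split the variables into $d$ blocks of size at most $b$. Encode the assignment of a block by a letter $t\in\{0,\dots,q-1\}$.

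[**Encoding**] Consider the Fejér functions
$$e_t(x)=\Big|\frac1q\sum_{l=0}^{q-1}e^{\mathrm il(x-2\pi t/q)}\Big|^2.$$
They are nonnegative, sum to $1$, and satisfy $e_t(2\pi t/q)=1$. Each has frequencies of absolute value below $q$, and its Fourier coefficients have absolute sum $1$.

Let $\Psi(y)$ be the expected fraction of violated clauses when each block $i$ independently takes the letter $t$ with probability $e_t(y_i)$. A clause involves at most three blocks. Hence $\Psi(y)=\sum_nc_ne^{\mathrm i\langle n,y\rangle}$ with $\|n\|^2\le3q^2$ and $\sum|c_n|\le q^3$. Set
$$\eta=\tfrac12q^{-3}e^{-3q^2/2},\qquad\rho(z)=1-\eta\sum_nc_ne^{\|n\|^2/2}e^{\mathrm i\langle n,z\rangle}.$$
Then $\frac12\le\rho\le\frac32$. For a standard Gaussian vector $G$, we have $\mathbb E\rho(y+G)=1-\eta\Psi(y)$. Since $q^2\le\sqrt v$, we also have $\eta/m\ge e^{-d}$.

Let $P$ have density $\rho/Z$ on the centred ball $\mathcal B$ of radius $10\sqrt d$. It can be sampled in expected polynomial time by rejection. With $\tau=(2\pi)^{d/2}/Z$,
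$$\mu_P(y)=\tau\,\mathbb E\big[(\rho\mathbf 1_{\mathcal B})(y+G)\big]\le\tau(1-\eta\Psi(y)).$$
The volume of $\mathcal B$ is at most $(200\pi e)^{d/2}$, so $\tau\ge e^{-3d}$.

[**Recovering an assignment**] Suppose the formula is satisfiable. Then $\Psi(y^\circ)=0$ for some $y^\circ\in[0,2\pi]^d$. Gaussian concentration gives $\Pr(y^\circ+G\notin\mathcal B)\le e^{-3d}$. So $\mu_P(y^\circ)\ge\tau(1-\frac32e^{-3d})$.

Run the supposed algorithm with $\epsilon=e^{-5d}$. With probability at least $3/4$, its output has regret at most $4\epsilon$. In that case
$$m\Psi(\hat y)\le e^d\big(\tfrac32e^{-3d}+4e^{-2d}\big)\le\tfrac14.$$
Letters drawn according to $e_t(\hat y_i)$ then satisfy every clause with probability at least $3/4$, and this can be checked.

The total time is $\exp(5cd\log(5d))\,\mathrm{poly}(v)=2^{(20c+o(1))v}$. For small $c$ this contradicts the randomized ETH. In the bit model, sample with $\mathrm{poly}(v)$ bits of precision. The kernel is bounded and Lipschitz, so this changes $\mu_P$ by much less than $\epsilon$. ∎

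**Proof of Corollary 3.5.** The regression rate is standard (Ciliberto et al., 2016); we include a short proof in expectation. Let $\Sigma$ and $\hat\Sigma$ be the population and empirical second moments of $\varphi(X)$. Let $\Xi=\frac1n\sum_i(\psi(y_i)-h^*(x_i))\otimes\varphi(x_i)$. The KRR operator satisfies
$$\hat W-W=(\Xi-\lambda W)(\hat\Sigma+\lambda)^{-1}.$$
We have $\mathbb E\|\Xi\|_{\rm HS}^2\le1/n$, $\mathbb E\|\Sigma-\hat\Sigma\|\le n^{-1/2}$, and
$$\|(\hat\Sigma+\lambda)^{-1}\Sigma^{1/2}\|^2\le\lambda^{-1}+\lambda^{-2}\|\Sigma-\hat\Sigma\|.$$
With $\lambda=n^{-1/2}$, Cauchy–Schwarz gives
$$\mathbb E\|\hat h(X)-h^*(X)\|\le\mathbb E\|(\hat W-W)\Sigma^{1/2}\|_{\rm HS}\le\sqrt2\,(1+R)\,n^{-1/4}.$$
The KRR coefficients satisfy $\|\alpha(x)\|_2\le\sup_{t\ge0}t/(t^2+n\lambda)=1/(2\sqrt{n\lambda})$. Hence $A\le n^{1/4}$.

For (i), apply Theorems 3.2 and 3.3 with $\epsilon=n^{-1/4}/10$, and use (1).

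For (ii), apply (i) to $\lceil n^{1/\log\log n}\rceil$ of the training pairs.

For (iii), let the input space be a single point. Assumption 2 then holds with $R=1$ for every $P$. Take $c$ from Theorem 3.4, put $\ell=\log\log(1/\epsilon)$, and run the learner on $n=\lceil\epsilon^{-c\ell/(2K)}\rceil$ samples. For small $\epsilon$ and $d\le\log(1/\epsilon)$, its time is at most $\epsilon^{-c\ell}$, and $\log\log n\le2\ell$. With $c_K=4K/c$, its expected regret would be at most $\epsilon$. This contradicts Theorem 3.4. ∎
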